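\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\del}{\partial}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\centerline{\Large Universality near zero virtuality without saddle points}
\vskip 1.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\bf Abstract}
\vskip 0.3cm

We consider the chiral Gaussian unitary ensemble with square blocks, shifted
by the lowest Matsubara frequency. Jackson, \c Sener and Verbaarschot showed
that its microscopic spectral density, measured in units of the chiral
condensate, is the same at every fixed temperature below the critical one. We
give a short and self-contained proof of their theorem. It uses no
supersymmetry, group integral, joint eigenvalue distribution or contour
integral. The heat operator, acting on polynomials, expresses the density for
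$n\times n$ blocks as a Poisson average of a finite sum. By Taylor's formula,
this sum is a Riemann sum for the Bessel density. At fixed subcritical
temperature the error is ${\cal O}(1/n)$, uniformly on bounded intervals of
the microscopic variable.

\vskip 1cm
\newpage

\section{Introduction}

The eigenvalues of the QCD Dirac operator come in pairs $\pm\lambda$, and
those closest to zero carry the information on chiral symmetry breaking. If
there are $N$ eigenvalues with average density $\rho$, the Banks--Casher
formula \cite{BC} gives the chiral condensate as $\Xi=\pi\rho(0)/N$, where the
thermodynamic limit is taken before $\lambda\to0$. Individual eigenvalues near
zero are then resolved by the microscopic spectral density
\begin{equation}
\rho_S(u)=\lim_{N\to\infty}\frac1{N\Xi}\,\rho\Big(\frac u{N\Xi}\Big).
\label{micro}
\end{equation}
This function was conjectured to be universal in \cite{SV,VZ}. For the chiral
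Gaussian unitary ensemble with square blocks and no fermion determinant it is
\begin{equation}
\rho_S(u)=\frac{|u|}2\left[J_0^2(u)+J_1^2(u)\right].
\label{bessel}
\end{equation}
Jackson, \c Sener and Verbaarschot \cite{JSV} tested the conjecture on the
model of \cite{JV,WSW}, in which a temperature is introduced by adding a
multiple of the identity to the random block. They found that (\ref{bessel})
holds at all temperatures below the chiral phase transition. Their derivation
is supersymmetric. The prefactor of their integral vanishes at the saddle
point, and the temperature drops out through cancellations among the
fluctuations.

The result has since been rederived and extended several times. Higher
correlation functions were obtained in \cite{GW,JSV2}. The same ensemble
describes non-intersecting squared Bessel paths, for which Kuijlaars,
Mart\'\i nez-Finkelshtein and Wielonsky \cite{KMW} derived the Bessel kernel
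from a $3\times3$ Riemann--Hilbert problem. Universality of the smallest
singular value can also be proved by Dyson Brownian motion \cite{CL}. The
simplest derivation known to us is that of Desrosiers and Forrester \cite{DF}
and Forrester and Liu \cite{FL}; see also Akemann and W\"urfel \cite{AW}. It
starts from the Jacobian of the singular value decomposition and the
Berezin--Karpelevich group integral, which give the joint eigenvalue
distribution. The inversion of a Gram matrix then gives the correlation
kernel, and the kernel is written as a double contour integral. The limit is
taken by steepest descent, with saddle points that lie on a pole of the
integrand.

In this paper we prove the theorem of \cite{JSV} without any of these steps.
The density at finite size is found by applying the heat operator to a
determinant of polynomials. It is a finite sum whose lower limit is a Poisson
variable. Taylor's formula turns each term into a product of two Bessel
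functions, and we then need only the mean and variance of the Poisson
distribution. We treat the spectral density of the original model. The papers
\cite{GW,FL,AW} also cover correlation functions and more general shifts.

Several ingredients are known, although we derive them here. The radial
Laplacian of section 3 is classical, and it underlies the description of the
eigenvalues as non-colliding diffusions \cite{KO}. The backward heat flow of
polynomials was used to construct correlation kernels by Katori \cite{Katori}
and Assiotis \cite{Assiotis}, and recently to estimate the least singular
value of real shifted Gaussian matrices \cite{HSW}. The functions $P_j$ and
$Q_j$ of section 4 are the multiple orthogonal functions of Coussement and Van
Assche \cite{CVA}, and the density is written as the sum of their products in
\cite{DF,FL}. For ensembles without a shift, it is a familiar idea to treat
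such a sum as a Riemann sum \cite{Borodin}. Section 5 is a standard resolvent
argument \cite{PS}, and is a rigorous form of Appendix B of \cite{JSV}. What
we have not found in the literature is the use of the Poisson average
(\ref{exact}) to take the microscopic limit term by term. This is the step
that removes the saddle-point analysis.

Section 2 defines the model and states the result. In section 3 we compute
ensemble averages of symmetric polynomials, and in section 4 we deduce the
exact spectral density. The condensate, which fixes the unit in (\ref{micro}),
is calculated in section 5. The microscopic limit is taken in section 6, and
section 7 contains our conclusions. The textbook facts that we use are listed
in Appendix A.

\section{The model and the result}

Let $W$ be a complex $n\times n$ matrix with probability density proportional
to $\exp[-n\Sigma^2\,\Tr WW^\dagger]$, where $\Sigma>0$, and let
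\begin{equation}
H=\begin{pmatrix}0&W+\pi T\\ W^\dagger+\pi T&0\end{pmatrix},
\qquad t=\pi T\Sigma .
\end{equation}
The critical temperature corresponds to $t=1$. We write $\av{\cdots}$ for the
ensemble average and $\rho(\lambda)$ for the average density of the $N=2n$
eigenvalues of $H$. We will see that $\rho$ is a continuous function. With the
order of limits made explicit, the Banks--Casher formula reads
\begin{equation}
\Xi=\lim_{\epsilon\downarrow0}\,\lim_{n\to\infty}\frac1N
\av{\Tr\frac{\epsilon}{\epsilon^2+H^2}} .
\label{condensate}
\end{equation}
We will prove the following form of the theorem of \cite{JSV}.

\medskip
\noindent{\em Fix $\Sigma>0$ and $0\le t<1$. Then the limits in
(\ref{condensate}) exist, $\Xi=\Sigma\sqrt{1-t^2}$, and
\begin{equation}
\frac1{N\Xi}\,\rho\Big(\frac u{N\Xi}\Big)
=\frac{|u|}2\left[J_0^2(u)+J_1^2(u)\right]+{\cal O}(1/n),
\label{main}
\end{equation}
uniformly for $u$ in any bounded interval. The constant in the error term may
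depend on $t$ and on the interval.}
\medskip

It is convenient to work with the matrix
\begin{equation}
X=\sqrt n\,\Sigma\,(W+\pi T)=Z+\sqrt a,\qquad a=nt^2 .
\end{equation}
The entries of $Z$ are independent standard complex Gaussian variables. Let
$x_1,\dots,x_n$ be the eigenvalues of $X^\dagger X$, and let $R_n(x)$ be their
average density. Since the eigenvalues of $H$ are $\pm\sqrt{x_i/(n\Sigma^2)}$,
\begin{equation}
\rho(\lambda)=2n\Sigma^2|\lambda|\,R_n(n\Sigma^2\lambda^2).
\label{change}
\end{equation}
Bessel functions will enter through the entire function
\begin{equation}
B(y)=\sum_{k\ge0}\frac{y^k}{(k!)^2},\qquad B(-w^2/4)=J_0(w).
\end{equation}
Its derivatives are $B^{(r)}(y)=\sum_k y^k/(k!\,(k+r)!)$, so that
\begin{equation}
0\le B^{(r)}(y)\le B(y)\le e^{2\sqrt y}\qquad(y\ge0).
\label{Bbound}
\end{equation}

\section{Ensemble average of symmetric polynomials}

In this section and the next, exponentials of differential operators act only
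on polynomials. They are therefore finite sums.

We begin with a single standard complex Gaussian variable $\zeta$. Its moments
are $\langle\zeta^k\bar\zeta^l\rangle=k!\,\delta_{kl}$. For a polynomial
$\Phi$ in $z$ and $\bar z$, Taylor's formula thus gives
\begin{equation}
\av{\Phi(z+\zeta)}=e^{\del_z\del_{\bar z}}\,\Phi(z).
\label{heat}
\end{equation}
On functions of $x=|z|^2$, the operator $\del_z\del_{\bar z}$ acts as
$D=x\del_x^2+\del_x$. If $|z|^2=b$, the variable $|z+\zeta|^2$ has the density
\begin{equation}
p(b,x)=\int_0^{2\pi}\frac{d\theta}{2\pi}\,
e^{-|\sqrt x\,e^{i\theta}-\sqrt b|^2}=e^{-b-x}B(bx).
\end{equation}
Hence, for every polynomial $f$ and every $b\ge0$,
\begin{equation}
(e^Df)(b)=\int_0^\infty f(x)\,p(b,x)\,dx .
\label{scalar}
\end{equation}

Now let $F$ be a symmetric polynomial in $x_1,\dots,x_n$. It is a polynomial
in the traces of powers of $X^\dagger X$, and so in the entries of $X$ and
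their conjugates. Applying (\ref{heat}) to each entry, we see that $\av F$ is
the value of $e^{\cal L}F$ at $X=\sqrt a$, where
${\cal L}=\sum_{i,j}\del^2/\del X_{ij}\del\bar X_{ij}$. We claim that
\begin{equation}
{\cal L}F=\Delta^{-1}\,{\cal D}\,(\Delta F),\qquad
{\cal D}=D_1+\dots+D_n .
\label{radial}
\end{equation}
Here $D_i$ is $D$ acting on $x_i$, and $\Delta$ is any non-zero constant
multiple of $\prod_{i<j}(x_i-x_j)$. The right side is again a symmetric
polynomial, because every antisymmetric polynomial is divisible by $\Delta$.

Both sides of (\ref{radial}) are continuous in $X$ and invariant under
$X\to UXV$ with $U$ and $V$ unitary. It is therefore enough to compare them at
$X={\rm diag}(\sqrt{x_1},\dots,\sqrt{x_n})$ with distinct positive $x_i$. Each
term of ${\cal L}$ involves only one entry of $X$. A variation of $X_{ii}$
changes only $x_i=|X_{ii}|^2$, and contributes $D_iF$. An off-diagonal entry
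$X_{ij}=w$ changes only $x_i$ and $x_j$. The determinant and trace of the
corresponding $2\times2$ block of $X^\dagger X$ show that their product is
unchanged and that their sum increases by $|w|^2$. Thus $x_i$ moves by
$|w|^2x_i/(x_i-x_j)+{\cal O}(|w|^4)$, and likewise with $i$ and $j$
interchanged. Adding all contributions, we find
\begin{equation}
{\cal L}F={\cal D}F+2\sum_i\sum_{j\ne i}\frac{x_i}{x_i-x_j}\,\del_iF
={\cal D}F+\frac2\Delta\sum_ix_i\,(\del_i\Delta)(\del_iF).
\end{equation}
The polynomial ${\cal D}\Delta$ is antisymmetric and has lower degree than
$\Delta$, so it vanishes. The product rule now gives (\ref{radial}).

Iteration of (\ref{radial}) yields the result of this section,
\begin{equation}
\av F=\Big[\Delta^{-1}\,e^{D_1}\cdots e^{D_n}(\Delta F)\Big]_{x_1=\dots=x_n=a},
\label{average}
\end{equation}
where the division by $\Delta$ is carried out before the substitution.

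\section{The spectral density at finite $n$ as a Poisson average}

For polynomials $q_0,\dots,q_{n-1}$ in one variable, let $[q_0,\dots,q_{n-1}]$
denote the determinant of the matrix $q_j(x_i)$. For $j\ge0$ we put
\begin{equation}
v_j(x)=\frac{(a-x)^j}{j!},\qquad P_j=e^{-D}v_j .
\end{equation}
Since $P_j-v_j$ has degree less than $j$, we may take
\begin{equation}
\Delta=[v_0,\dots,v_{n-1}]=[P_0,\dots,P_{n-1}].
\end{equation}
We apply (\ref{average}) to $F=\sum_if(x_i)$, with $f$ a polynomial. Expanding
the determinant as a sum over permutations, we obtain
$\Delta F=\sum_j[P_0,\dots,fP_j,\dots,P_{n-1}]$, and then
\begin{equation}
e^{D_1}\cdots e^{D_n}(\Delta F)=\sum_{j=0}^{n-1}
[v_0,\dots,v_{j-1},\,e^D(fP_j),\,v_{j+1},\dots,v_{n-1}].
\end{equation}
Into the $j$-th determinant we insert the Taylor expansion
$e^D(fP_j)=\sum_kc_{jk}v_k$ about the point $a$. The term $k=j$ gives
$c_{jj}\Delta$. The other terms with $k<n$ have two equal columns. A term with
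$k\ge n$ is homogeneous in the variables $a-x_i$ and has higher degree than
$\Delta$, so its quotient by $\Delta$ vanishes at $x_1=\dots=x_n=a$. Hence
$\av F=\sum_jc_{jj}$. The Taylor coefficient $c_{jj}$ is obtained by
differentiating (\ref{scalar}), which (\ref{Bbound}) allows us to do under the
integral. The result is
\begin{equation}
\Big\langle\sum_if(x_i)\Big\rangle
=\int_0^\infty f(x)\sum_{j=0}^{n-1}P_j(x)Q_j(x)\,dx,
\qquad Q_j(x)=(-\del_b)^jp(b,x)\Big|_{b=a}.
\end{equation}

The average eigenvalue measure and the signed measure $\sum_jP_jQ_j\,dx$ thus
have the same moments. The function $e^{x/2}$ is absolutely integrable with
respect to both, in the first case because $x_i\le\Tr X^\dagger X$, and in the
second by (\ref{Bbound}). Their Fourier transforms are therefore analytic in a
strip and have the same Taylor series at zero. It follows that the measures
coincide, that is, $R_n=\sum_{j<n}P_jQ_j$.

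Both factors can be expressed through one family of functions,
\begin{equation}
\phi_j(b,x)=(1-\del_b)^jB(bx)=\sum_{r\ge0}\binom jr(-x)^rB^{(r)}(bx).
\label{phi}
\end{equation}
The formula for $p$ gives $Q_j(x)=e^{-a-x}\phi_j(a,x)$. From $Dx^k=k^2x^{k-1}$
we get
\begin{equation}
e^{-D}\frac{(-x)^k}{k!}=\sum_{r=0}^k\binom kr\frac{(-x)^r}{r!}=\phi_k(0,x),
\end{equation}
which is the $k$-th Laguerre polynomial. The binomial expansion of $v_j$ then
gives $P_j(x)=\sum_{m=0}^j(a^m/m!)\,\phi_{j-m}(0,x)$. The coefficients $a^m/m!$
combine with the factor $e^{-a}$ in $Q_j$ to form a Poisson distribution, and
we arrive at
\begin{equation}
R_n(x)=e^{-x}\sum_{m\ge0}\frac{e^{-a}a^m}{m!}\;
\sum_{j=m}^{n-1}\phi_{j-m}(0,x)\,\phi_j(a,x).
\label{exact}
\end{equation}
The inner sum is empty for $m\ge n$. This formula is exact for all $n$ and
all temperatures.

\section{The large-$n$ limit of the chiral condensate}

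This section serves only to identify the unit $\Xi$ in (\ref{main}). Put
$Y=X/\sqrt n$, $\eta=\Sigma\epsilon>0$ and $\Gamma=(\eta^2+Y^\dagger Y)^{-1}$,
and define
\begin{equation}
g=\frac\eta n\,\Tr\Gamma,\qquad h=\frac1n\,\Tr\Gamma Y^\dagger .
\end{equation}
Both are bounded in modulus by $1/\eta$, and the quantity under the limits in
(\ref{condensate}) is $\Sigma\av g$. We have
\begin{equation}
\frac{\del(\Gamma Y^\dagger)_{ji}}{\del\bar Y_{ij}}
=\Gamma_{jj}\,(1-Y\Gamma Y^\dagger)_{ii},\qquad
\frac{\del\Gamma_{ij}}{\del Y_{ij}}=-(\Gamma Y^\dagger)_{ii}\,\Gamma_{jj},
\end{equation}
and $\Tr(1-Y\Gamma Y^\dagger)=\eta^2\,\Tr\Gamma$. The entries of $Y-t$ are
independent centered Gaussian variables of variance $1/n$, so integration by
parts gives
\begin{align}
\av{1-\eta g-th}&=\frac1n\av{\Tr\Gamma Y^\dagger(Y-t)}=\av{g^2},\nonumber\\
\av{\eta h-tg}&=\frac\eta n\av{\Tr\Gamma(Y-t)^\dagger}=-\av{gh}.
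\label{loop}
\end{align}

Now $g$ is the mean of $\eta/(\eta^2+s^2)$ over the singular values $s$ of
$Y$. It is therefore a Lipschitz function of $Y$ with constant at most
$\eta^{-2}$, and its variance is at most $1/(2n\eta^4)$ (see Appendix A). By
the Cauchy--Schwarz inequality, the averages on the right of (\ref{loop})
factorize as $n\to\infty$. Eliminating $\av h$, we find that every limit point
$\gamma\ge0$ of $\av g$ satisfies
\begin{equation}
\gamma(\eta+\gamma)+\frac{t^2\gamma}{\eta+\gamma}=1 .
\label{cubic}
\end{equation}
This is the cubic equation of \cite{JSV} on the imaginary axis. Its left side
is strictly increasing for $\gamma\ge0$, so the limit point is unique and
$\av g$ converges. The equation also implies
$1-t^2\le\gamma(\eta+\gamma)\le1$. For $t<1$, the solution therefore stays
bounded and away from zero as $\eta\to0$, and (\ref{cubic}) gives
$\gamma^2\to1-t^2$. We conclude that
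\begin{equation}
\Xi=\Sigma\sqrt{1-t^2}.
\label{Xi}
\end{equation}

\section{The microscopic limit of the spectral density}

We fix $0\le t<1$ and $y_0>0$, and we put $x=y/n$ in (\ref{exact}), with
$0\le y\le y_0$. All constants in this section depend only on $t$ and $y_0$.

On this scale, the operator $(1-\del_b)^j$ in (\ref{phi}) acts as the
translation $b\to b-j$. To see this, let $0\le j\le n$. The product
$r!\binom jrn^{-r}=\prod_{i=0}^{r-1}\max(j-i,0)/n$ has all its factors in
$[0,1]$, and the $i$-th factor differs from $j/n$ by at most $i/n$. Hence
\begin{equation}
\left|\binom jr\frac1{n^r}-\frac{(j/n)^r}{r!}\right|\le\frac{r(r-1)}{2n\,r!}.
\end{equation}
If we replace $\binom jr$ by $j^r/r!$ in (\ref{phi}), we obtain the Taylor
series of $B(bx-jx)$ about $bx$. Together with (\ref{Bbound}), this shows that
for $0\le b\le n$
\begin{equation}
\left|\phi_j\Big(b,\frac yn\Big)-B\Big(\frac{b-j}n\,y\Big)\right|
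\le\frac{y^2e^yB(y)}{2n}.
\label{translation}
\end{equation}

We apply (\ref{translation}) to both factors in (\ref{exact}). The inner sum,
divided by $n$, becomes a Riemann sum in $s=j/n$ of a function with bounded
derivative. Thus, uniformly in $m\ge0$,
\begin{equation}
\frac1n\sum_{j=m}^{n-1}\phi_{j-m}\Big(0,\frac yn\Big)\,
\phi_j\Big(a,\frac yn\Big)=\Psi\Big(\frac mn\Big)+{\cal O}(1/n),
\end{equation}
where
\begin{equation}
\Psi(\mu)=\int_\mu^1B\big((\mu-s)y\big)\,B\big((t^2-s)y\big)\,ds
\quad(0\le\mu\le1),
\end{equation}
and $\Psi(\mu)=0$ for $\mu\ge1$.

It remains to average over $m$. For all $\mu\ge0$ we have
\begin{equation}
\left|\Psi(\mu)-\Psi(t^2)-\Psi'(t^2)(\mu-t^2)\right|\le C(\mu-t^2)^2 .
\end{equation}
On $[0,1]$ this is Taylor's formula. For $\mu\ge1$ it holds because
$\Psi(\mu)=0$ and $\mu-t^2\ge1-t^2>0$. Under the Poisson distribution in
(\ref{exact}), the variable $m/n$ has mean $t^2$ and variance $t^2/n$. Since
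also $e^{-y/n}=1+{\cal O}(1/n)$, we obtain
\begin{equation}
\frac1nR_n\Big(\frac yn\Big)=\Psi(t^2)+{\cal O}(1/n),\qquad
\Psi(t^2)=\int_0^{1-t^2}J_0^2\big(2\sqrt{sy}\big)\,ds .
\label{limit}
\end{equation}
The temperature now appears only in the length of the interval of integration.

Finally, we put $y=u^2/(4(1-t^2))$. The substitution $w=2\sqrt{sy}$ and the
integral (\ref{lommel}) give
\begin{equation}
\Psi(t^2)=\frac1{2y}\int_0^{|u|}wJ_0^2(w)\,dw
=(1-t^2)\left[J_0^2(u)+J_1^2(u)\right],
\end{equation}
where the last expression is also valid at $u=0$. By (\ref{change}),
(\ref{Xi}) and (\ref{limit}),
\begin{equation}
\frac1{N\Xi}\,\rho\Big(\frac u{N\Xi}\Big)
=\frac{|u|}{2(1-t^2)}\,\frac1nR_n\Big(\frac yn\Big)
=\frac{|u|}2\left[J_0^2(u)+J_1^2(u)\right]+{\cal O}(1/n).
\end{equation}
This is (\ref{main}), and the proof is complete.

\section{Conclusions}

We have given an elementary proof that the microscopic spectral density of the
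model of \cite{JSV} is the same at every fixed temperature below the critical
one. The proof consists of the exact formula (\ref{exact}), the estimate
(\ref{translation}) and the standard calculation of the condensate.

The exact formula also explains the cancellations observed in \cite{JSV}. At
zero temperature, the density is a sum over $n$ Laguerre modes. The
temperature removes a Poisson number $m\approx nt^2$ of them. Near the origin,
the two factors in each remaining term depend, to leading order, only on $j-m$
and $j-a$. Since $m\approx a$, what is left is the zero-temperature sum for a
matrix of size $n(1-t^2)$. At the origin itself this description is exact,
since (\ref{exact}) says that $R_n(0)$ is the Poisson average of
$\max(n-m,0)$. A change in the size of a large matrix only changes the unit of
its smallest eigenvalues, and the critical temperature is reached when the
fraction of remaining modes drops to zero.

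\vskip 1cm
\noindent{\large\bf Appendix A: Conventions and standard facts}
\vskip 0.4cm

A scalar added to a matrix stands for that multiple of the identity. A
standard complex Gaussian variable has density $e^{-|\zeta|^2}/\pi$.

Let $V$ be a matrix with independent entries of density
$(n/\pi)e^{-n|V_{ij}|^2}$. If $\Phi$ is a smooth function of $V$ which is
bounded together with its first derivatives, integration by parts gives
\begin{equation}
\av{V_{ij}\Phi}=\frac1n\av{\frac{\del\Phi}{\del\bar V_{ij}}},\qquad
\av{\bar V_{ij}\Phi}=\frac1n\av{\frac{\del\Phi}{\del V_{ij}}}.
\end{equation}
If $\Phi$ is real and Lipschitz with constant $K$ for the norm
$(\Tr V^\dagger V)^{1/2}$, the Gaussian Poincar\'e inequality bounds its
variance by $K^2/(2n)$. Both facts can be found in \cite{PS}. By Weyl's
inequality, each ordered singular value of a matrix is Lipschitz with constant
one for this norm. These statements are used only in section 5.

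The relations $J_0'=-J_1$ and $(wJ_1)'=wJ_0$ show that the derivative of
$w^2(J_0^2+J_1^2)$ is $2wJ_0^2$. Hence
\begin{equation}
\int_0^{|u|}wJ_0^2(w)\,dw=\frac{u^2}2\left[J_0^2(u)+J_1^2(u)\right].
\label{lommel}
\end{equation}

\end{document}
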